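# Counting Sinusoids in White Gaussian Noise: Optimal Record Length, up to a Logarithm, for Every Signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—How long must a sum of undamped sinusoids be observed before its components can be counted? We answer this question signal by signal, for white Gaussian noise of known variance and with no condition on the number, amplitudes or separation of the components. We select the smallest order at which some fit has residual periodograms below an extreme value threshold. This estimator has false alarm probability at most α at every record length. For α ≤ 1/4, suppose that any method at this level, even one designed for the given signal, certifies the order from n samples with probability 1/2. Then our estimator finds it from Cn(1 + ln n/ln(1/α)) samples, where C is an absolute constant. The logarithm cannot be removed, and for polynomially small α the loss is a constant factor. The proof rests on a new inequality between the periodogram and the error of approximation by fewer sinusoids, whose constants do not depend on the order. These constants are very large, and the estimator requires a non-convex search.**

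***Index Terms*—sinusoids in noise, model order selection, periodogram, instance optimality, super-resolution.**

## I. INTRODUCTION

A rule for estimating the number K of sinusoids in a noisy record should rarely report a component that is absent, and it should find those that are present as early as the data allow. Nadler and Kontorovich [1] approached both goals through the maximum of the noise periodogram. For a record of length N and false alarm level α, they charged each sinusoid the likelihood penalty

$$\ln N+\tfrac12\ln\ln N+\tfrac12\ln\frac{\pi}{3\alpha^2}.\tag{1}$$

They argued that this one threshold serves for all frequencies and all orders K ≪ N. Their proof is asymptotic, for a fixed signal and a finite parameter grid, and their detection threshold is computed for a single sinusoid. It remains to ask whether a threshold calibrated on pure noise can count an arbitrary signal about as early as is statistically possible.

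In this paper we show that it can, if it is applied to the residual periodogram. For white Gaussian noise of known variance, we obtain one estimator whose required record length is optimal *on every signal* up to a logarithmic factor. The comparison is with all methods that have the same false alarm level, and no constant depends on K. The signal may contain many overlapping clusters of unresolved frequencies, with unbounded dynamic range.

We also find a sharp threshold. Measure a signal by its root-mean-square distance from all lower-order signals over the first n samples. If $N/n\to\infty$, $n=N^{1-o(1)}$ and $K\le N^{1-\eta}$ for a fixed $\eta>0$, then for complex sinusoids the critical distance is $\sigma(\sqrt{\ln N}+\sqrt{\ln K})/\sqrt N$. This is the threshold for equally strong, widely separated sinusoids.

Section II formulates the problem and reviews earlier work. Section III presents the main inequality and the estimator, and Section IV proves optimality. Section V is a discussion. The main inequality is proved in the appendix.

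## II. DETECTION OF THE NUMBER OF SINUSOIDS

### A. Problem Formulation

We observe

$$x_t=\mu_t+\xi_t,\qquad \mu_t=\sum_{j=1}^K c_je^{i\omega_jt},\qquad t=0,\dots,N-1.\tag{2}$$

The frequencies are real and distinct modulo 2π, and the $c_j\in\mathbb C$ are nonzero. Unless stated otherwise, the $\xi_t$ are i.i.d. circular Gaussian with known variance σ². Real-valued signals are treated in Section III-C.

Let $\mathcal M_k$ be the set of sums of at most k sinusoids. For μ of order K ≥ 1, define its *margin* on n samples by

$$\rho_n(\mu)=\inf_{\nu\in\mathcal M_{K-1}}\Big(\frac1n\sum_{t=0}^{n-1}|\mu_t-\nu_t|^2\Big)^{1/2}.\tag{3}$$

For one sinusoid the margin is the amplitude. In general it is at most $\min_j|c_j|$, and it can be far smaller when frequencies are close.

### B. Previous and Related Work

Consistency of penalized likelihood for a fixed signal is classical [2], [3]. Those results do not say how long the record must be.

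Juditsky and Nemirovski [4] test the largest Fourier coefficient of a residual, without assuming separation. Their nuisance frequencies are known. Their guarantee, stated in the uniform norm, carries a factor $d^3\ln(2d)$ for d frequencies. Our estimator uses a test of this type with unknown nuisance frequencies. Reporting the simplest model that passes a goodness-of-fit test is the principle of one-sided inference [5].

For one cluster of frequencies in bounded noise, Liu and Zhang [6] determine up to constants the worst-case separation at which the sparsest admissible fit has the right order. A related residual rule appears in [7]. These are guarantees over classes of clustered signals, whereas we compare with the best method for each individual signal.

Thresholding Hankel singular values also gives a finite-sample lower confidence bound for K [8]. Section IV-C shows that it can need arbitrarily many times more samples than our estimator.

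Ostrovskii [9] obtains near-minimax denoising without separation, with total squared error of order K up to logarithms. We borrow his reproducing filter in Lemma 1. We know of no earlier result that gives signal-by-signal optimality for counting, uniformly in K.

## III. MAIN RESULTS

Throughout, C and c denote positive absolute constants that may change from line to line. We measure residuals by their largest Fourier sum over centered sub-records,

$$\|y\|_*=\frac1N\max_{0\le s<N/2}\ \max_\omega\Big|\sum_{t=s}^{N-1-s}y_te^{-i\omega t}\Big|.$$

The analysis also uses a trapezoidal taper. For $0<\varepsilon\le1/12$ and $b=\lfloor\varepsilon N\rfloor\ge1$, put

$$w=\frac1{b(N-3b+1)}\sum_{s=b}^{2b-1}\mathbf 1_{[s,N-1-s]},\qquad \hat y_w(\omega)=\sum_tw_ty_te^{-i\omega t}.$$

The weights sum to one, and

$$|\hat y_w(\omega)|\le(1+4\varepsilon)\|y\|_*,\qquad \sum_tw_t^2\le\max_t w_t\le\frac{1+4\varepsilon}N.\tag{4}$$

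### A. The periodogram and the margin

Our main technical result says that every fit with too few sinusoids leaves a spectral peak almost as high as the margin.

**Theorem 1:** *For each $\varepsilon\in(0,1/12]$ there is a constant $R(\varepsilon)$ with the following property. Let $N\ge R(\varepsilon)n$, let μ have order K ≥ 1, let $\nu\in\mathcal M_{K-1}$, and put $\delta=\mu-\nu$. Then*

$$\rho_n(\mu)\le\max_{1\le j\le K}|\hat\delta_w(\omega_j)|+\varepsilon\|\delta\|_*\le(1+5\varepsilon)\|\delta\|_*.\tag{5}$$

The proof is in the appendix. The difficulty is that the root-mean-square size of δ can be of order $\sqrt K\,\|\delta\|_*$, so ν itself need not be a good approximant in (3). We instead find one frequency band in which ν has fewer components than μ. We remove a component there and keep all frequencies of μ outside the band. The error is then that of one band, however many there are. The construction keeps all frequencies real.

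### B. A model selection criterion

For $0<\alpha<1$, let $\gamma_N>1/2$ solve

$$2\big(1+N\sqrt{\pi\gamma_N/3}\big)e^{-\gamma_N}=\alpha,$$

and put $\tau=\sigma\sqrt{\gamma_N/N}$. For fixed α, the number $\gamma_N$ equals the penalty (1) plus $\ln2+o(1)$. Always $\gamma_N\le2\ln(4N/\alpha)$. The estimator is

$$\hat k=\min\{k\ge0:\ \|x-\nu\|_*<\tau\text{ for some }\nu\in\mathcal M_k\}.\tag{6}$$

It involves neither n nor ε, and needs no upper bound on K. Write $R_0=R(1/12)$.

**Theorem 2:** *Under model (2):*

*(a) For every N and every signal, $\Pr[\hat k>K]\le\alpha$.*

*(b) If K ≥ 1 and $\rho_n(\mu)\ge3\tau$ for some $n\le N/R_0$, then $\Pr[\hat k=K]\ge1-\alpha$.*

*(c) Let K ≥ 1, $0<\varepsilon\le1/12$ and $0<\beta<1$. If, for some $n\le N/R(\varepsilon)$,*

$$\sqrt N\rho_n(\mu)\ge(1+6\varepsilon)\,\sigma\Big(\sqrt{\gamma_N}+\sqrt{\ln(K/\beta)}\Big),\tag{7}$$

*then $\Pr[\hat k=K]\ge1-\alpha-\beta$.*

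*Proof:* Consider $Z(\omega)=\sigma^{-1}N^{-1/2}\sum_t\xi_te^{-i\omega(t-(N-1)/2)}$. At each ω, the variables Z and Z′ are independent circular Gaussians with variances 1 and $(N^2-1)/12$. By Rice's formula [10], the expected number of upcrossings of $\sqrt\gamma$ by |Z| on $[0,2\pi]$ is at most $N\sqrt{\pi\gamma/3}\,e^{-\gamma}$. Also $\Pr[|Z(0)|^2>\gamma]=e^{-\gamma}$.

The centered sub-records are nested and the noise is symmetric. By Lévy's maximal inequality [11, Prop. 2.3], maximizing over them at most doubles the tail probability. Hence $E=\{\|\xi\|_*<\tau\}$ has probability at least $1-\alpha$. On E the true signal is accepted in (6), which proves (a).

Suppose that E holds and some $\nu\in\mathcal M_{K-1}$ is accepted. Then $\delta=(x-\nu)-\xi$ satisfies $\|\delta\|_*<2\tau$. Theorem 1 with $\varepsilon=1/12$ gives $\rho_n<3\tau$, which proves (b). For general ε, (4) and (5) give

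$$\rho_n<(1+6\varepsilon)\tau+\max_j|\hat\xi_w(\omega_j)|.$$

The K frequencies are deterministic. By (4) and a union bound, the last term exceeds $\sigma\sqrt{(1+4\varepsilon)\ln(K/\beta)/N}$ with probability at most β. This proves (c). □

### C. Real-valued signals

For signals $\sum_ja_j\sin(\omega_jt+\phi_j)$, define $\mathcal M_k$, $\rho_n$ and $\hat k$ using real sinusoids.

**Proposition:** *There are absolute constants R and C such that, for $N\ge Rn$, every real μ of order K ≥ 1 and every real $\nu\in\mathcal M_{K-1}$ satisfy $\rho_n(\mu)\le C\|\mu-\nu\|_*$.*

This is also proved in the appendix. Real white Gaussian noise is $\sqrt2$ times the real part of circular noise, and taking real parts does not increase $\|\cdot\|_*$. Thus parts (a) and (b) of Theorem 2 hold with threshold $\sqrt2\,\tau$ and with 3 replaced by an absolute constant. We do not claim the sharp constant in (7) for real signals.

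### D. Other noise models

Parts (a) and (b) use only $\Pr[\|\xi\|_*\ge\tau]\le\alpha$. They therefore hold for colored or non-Gaussian noise whenever τ is chosen to satisfy this bound.

## IV. THEORETICAL PERFORMANCE ANALYSIS

### A. Comparison with the best method for each signal

Call the order K ≥ 1 of μ *certifiable from n samples* if, for each $\nu\in\mathcal M_{K-1}$, some test based on the first n samples has level α under ν and power at least 1/2 under μ. The test may depend on both signals. In particular, the order is certifiable if any estimator with false alarm probability at most α returns K with probability at least 1/2.

**Theorem 3:** *Let α ≤ 1/4. If the order of μ is certifiable from n samples, then $\Pr[\hat k=K]\ge1-\alpha$ for every*

$$N\ge Cn\Big(1+\frac{\ln n}{\ln(1/\alpha)}\Big),\tag{8}$$

*where C is an absolute constant. This holds for both complex and real signals in white Gaussian noise of known variance.*

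*Proof:* Let Φ be the standard normal distribution function. By the Neyman–Pearson lemma, certifiability implies

$$n\rho_n^2\ge\tfrac12\sigma^2\,\Phi^{-1}(1-\alpha)^2\ge c\sigma^2\ln(1/\alpha).$$

By Theorem 2(b), or its real version, it suffices that $N/n$ exceed an absolute constant and that

$$(N/n)\ln(1/\alpha)\ge C'\big(\ln(N/n)+\ln n+\ln(4/\alpha)\big)$$

for an absolute constant C′. Both follow from (8) when C is large. □

If $\alpha\le n^{-\eta}$ for a fixed $\eta>0$, then (8) reads $N\ge C_\eta n$. In that regime, no method improves on (6) by more than a constant factor on any signal.

### B. Signal detection thresholds

We next show that (7) cannot be improved. Its constant is the one known from exact support recovery for sparse Gaussian means [12].

**Theorem 4:** *Fix $\varepsilon,\eta\in(0,1)$. Let $N\to\infty$ with $1\le K\le N^{1-\eta}$, $n\le N$ and $\ln n/\ln N\to1$. Under model (2), let $\tilde k$ be any estimator with $\Pr_\nu[\tilde k\ge K]\le\alpha$ for all $\nu\in\mathcal M_{K-1}$. Then for large N some μ of order K satisfies*

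$$\sqrt N\rho_n(\mu)\ge(1-\varepsilon)\sigma\big(\sqrt{\ln N}+\sqrt{\ln K}\big),\qquad \Pr\nolimits_\mu[\tilde k=K]\le\alpha+o(1).$$

*Proof:* Choose $m=N^{1-o(1)}$ Fourier frequencies of the full record, separated by at least $(\ln N)^3/n$. For a subset S of them, let $\mu_S$ have all its coefficients equal to

$$a=(1-\varepsilon/2)\,\sigma\big(\sqrt{\ln N}+\sqrt{\ln K}\big)/\sqrt N.$$

We first bound the margin when $|S|=K$. Form $p\times p'$ Hankel matrices, with $p=\lceil n/\ln N\rceil$ and $p'=n+1-p$. Then $H(\mu_S)=aV_pV_{p'}^T$ with Vandermonde factors. Their Gram matrices have off-diagonal absolute row sums $O(n/\ln^2N)=o(p)$. Hence the K-th singular value is at least $(1-o(1))a\sqrt{pp'}$. For $\nu\in\mathcal M_{K-1}$, the matrix $H(\nu)$ has rank below K, and each sample occurs in it at most p times. Comparison in the Frobenius norm gives $\rho_n(\mu_S)\ge(1-o(1))a$.

Now draw S uniformly among the sets of size K, or among those of size K−1. It suffices to show that the two laws of the data have total variation distance o(1). The normalized real parts of the m Fourier coefficients are sufficient statistics. Given S, they are independent, with density $f_1=\mathcal N(v,1)$ on S and $f_0=\mathcal N(0,1)$ elsewhere, where $v=\sqrt{2N}a/\sigma$.

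Put

$$\Gamma=\frac m{K\ln m},\qquad p_1=\int\min(f_1,\Gamma f_0),\qquad p_0=p_1/\Gamma.$$

Let $a_1=\sqrt{2\ln(m/\ln m)}$ and $a_2=\sqrt{2\ln K}$. For large N we have $a_2\le a_1$ and $v\le(1-\varepsilon/3)(a_1+a_2)$. Therefore

$$p_1\ge\Phi\big(v^{-1}\ln\Gamma-v/2\big)\ge\Phi(\varepsilon a_1/6-a_2).$$

Along subsequences with $a_2\le\varepsilon a_1/12$, we get $p_1\to1$. Along the others, $Kp_1\ge e^{a_2^2/2}\Phi(-(1-\varepsilon/6)a_2)\to\infty$. In both cases $mp_0=Kp_1\ln m\to\infty$.

Each $f_i$ is a mixture, with weight $p_i$ on the common density $\min(f_1,\Gamma f_0)/p_1$. Let $U_i$ count the coordinates drawn from the remaining part of $f_i$. Given $(U_0,U_1)$, the law of the data does not depend on |S|. The counts are independent, with laws $\mathrm{Bin}(m-|S|,1-p_0)$ and $\mathrm{Bin}(|S|,1-p_1)$.

By unimodality, the distance between $\mathrm{Bin}(l,1-p)$ and $\mathrm{Bin}(l+1,1-p)$ is $1-p$ times the largest atom of the former. This is at most $\min(1-p,\,C/\sqrt{lp})$, which tends to zero for both counts. □

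**Remark:** For K = 1, every valid estimator therefore fails on some sinusoid of amplitude of order $\sigma\sqrt{\ln N/N}$. A matched filter certifies that sinusoid from $O(N/\ln N)$ samples. So for fixed α, the factor ln n in (8) is necessary.

### C. Comparison with Hankel rank tests

Theorem 3 depends on keeping the frequencies real. Consider the signal of order two

$$\mu_t=a\big(1+i(e^{i\eta t}-1)\big),\qquad a=L\sigma/\eta,\qquad\eta\downarrow0.$$

A single sinusoid has constant modulus, whereas $|\mu_0|-|\mu_1|\to L\sigma$. For a large fixed $L=L(\alpha)$, the order is thus certifiable from two samples. By Theorem 3, (6) succeeds at a record length independent of η.

However, $|\mu_t-ae^{-\eta t}|\le a\eta^2t^2$. Over N samples, μ is within distance $L\sigma\eta N^{5/2}$ of one damped exponential. Any method that also controls false alarms for damped signals, such as [8], needs N at least of order $\eta^{-2/5}$.

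## V. SUMMARY AND DISCUSSION

Applied to residual periodograms, essentially the threshold of [1] controls false alarms at all orders. In white Gaussian noise of known variance, it also counts every signal within a logarithmic factor of the shortest possible record. Close frequencies and large orders affect the guarantee (8) only through the margin, which limits every method.

Two practical questions remain. The constants $R(\varepsilon)$ given by our proof are far too large for numerical use, and their best values are unknown. Also, (6) is a non-convex problem, like maximum likelihood, and we give no efficient algorithm for it.

## APPENDIX

### A. Overview and notation

We group the frequencies of μ and ν into clusters and select one in which ν has fewer components. The main task is to build a short filter that annihilates all other clusters. The annihilation must be exact, because amplitudes are unbounded. Using one elementary factor per frequency would cost an extra ln K in filter length. We avoid this by building the filter from the dual polynomial of the approximation problem (3).

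Identify frequencies with points of the unit circle $\mathbb T$. Let $B(u,t)$ denote a closed disc. For a polynomial $P=\sum p_tz^t$, let $\|P\|$ and $\|P\|_1$ be the maximum and the mean of |P| on $\mathbb T$. For a sequence y, put $y(P)=\sum p_ty_t$. Fourier inversion gives

$$|y(P)|\le N\|y\|_*\|P\|_1\qquad(\deg P<N).\tag{9}$$

The kernel $\kappa_b(z)=b^{-1}\sum_{t<b}(z/u)^t$, centered at $u\in\mathbb T$, satisfies

$$|\kappa_b(z)|\le\min\Big(1,\frac2{b|z-u|}\Big)\ \text{ on }\mathbb T,\qquad |\kappa_b(z)|\ge e^{-4b|z-u|}\ \text{ on }B\Big(u,\frac1{4b}\Big).\tag{10}$$

The second bound follows from $|\kappa_b-1|\le2b|z-u|\le1/2$.

If $\deg P\le d$, then $|P|\le e^{dt}\|P\|$ on $B(u,t)$. If P also has m zeros in $B(u,t)$, then for every $L\ge1$,

$$\max_{B(u,t)}|P|\le e^{3Ldt}L^{-m}\|P\|.\tag{11}$$

To see this, divide out those zeros and apply the maximum principle on $B(u,(2L+1)t)$.

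Let Ω and Ω′ be the frequency sets of μ and ν. Until Section E, assume that they are disjoint and that $\Lambda=\Omega\cup\Omega'$ has at most 4n points. Write $\delta_t=\sum_{\lambda\in\Lambda}d_\lambda\lambda^t$. Fix an intermediate scale M with

$$M\ge An,\qquad N=A'M.$$

Both A and A′ exceed sufficiently large absolute constants. **No constant C below depends on A or A′.**

### B. Clusters

We use a covering of the type found in Cartan's lemma [13]. The *clusters* are the connected components of the union of all open arcs G with $\#(\Lambda\cap G)>M|G|$, where |G| is arc length. They cover Λ. For a cluster J, write $k_J=\#(\Lambda\cap J)$ and let $u_J$ be its midpoint. Then

$$k_J/M\le|J|\le2k_J/M.\tag{12}$$

For the upper bound, cover any compact subset of J by defining arcs with overlap at most two. In particular, all clusters are short arcs. Next, a closed arc G that contains an endpoint of a cluster has $\#(\Lambda\cap G)\le M|G|$, since otherwise a slight enlargement of G would be a defining arc. This gives the lower bound.

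For a distinguished cluster I, write $k=k_I$ and $u=u_I$. Let $D=B(u,\ell)$ be the disc whose boundary passes through the endpoints of I, so that $\ell\le k/M$. For $\zeta\in\partial D$ and $\lambda\in\mathbb T$, we have $|\zeta-\lambda|\ge\big||\lambda-u|-\ell\big|$. Since I is short, this is at least half the arc distance from λ to the nearer endpoint. Counting in both directions from both endpoints gives

$$\#(\Lambda\cap B(\zeta,t))\le8Mt\qquad(\zeta\in\partial D,\ t>0).\tag{13}$$

Call a cluster J *deficient* if $\#(\Omega'\cap J)<\#(\Omega\cap J)$, and *crowded* if $\#(\Omega\cap J)<k_J/3$. Let X be the set of points of Λ in crowded clusters. Call I *exposed* if some polynomial $P_X$ of degree at most 80M vanishes on X and satisfies $\|P_X\|\le1$ and $\sup_I|P_X|\ge1/2$.

**Lemma 1:** *If $|\Omega'|<|\Omega|$, then some deficient cluster is exposed.*

*Proof:* In a crowded cluster, the excess of Ω′ over Ω is more than $k_J/3$. The total excess over all clusters is less than the total deficit. By (12), therefore, $|X|\le3M\sum_{J\text{ deficient}}|J|$.

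We use the filter of [9]. Put $b=\lceil40M\rceil$ and $a(z)=(1,z,\dots,z^{b-1})$. Let Π be the orthogonal projection onto the span of $\{a(\lambda):\lambda\in X\}$. On $\mathbb T$, the function $\varphi(z)=\|\Pi a(z)\|_2^2/b$ is a trigonometric polynomial of degree below b. It takes values in [0,1] and equals 1 on X. Its integral with respect to arc length is

$$\frac{2\pi\operatorname{tr}\Pi}b\le\frac{2\pi|X|}b<\frac12\sum_{J\text{ deficient}}|J|.$$

So $\varphi<1/2$ somewhere in a deficient cluster. Take $P_X=z^{b-1}(1-\varphi)$. □

### C. Three polynomial constructions

The first construction moves zeros within clusters without increasing the degree.

**Lemma 2:** *There is an absolute constant $C_0\ge18$ with the following property. Let $P\ne0$ have degree at most $d\le M/(10C_0)$. Suppose it has at least $3k_J$ zeros, counted with multiplicity, in each cluster J of a family $\mathcal J$. Then some Q of degree at most d vanishes on $\Lambda\cap J$ for all $J\in\mathcal J$, has $\|Q\|\le2\|P\|$, and satisfies $|Q(z)|\ge|P(z)|/2$ whenever*

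$$|z-u_J|\ge C_0k_J/M\quad\text{for all }J\in\mathcal J.\tag{14}$$

*Proof:* Let $s_J$ be the monic polynomial formed from $3k_J$ zeros of P in J. Put $q_J=\prod_{\lambda\in\Lambda\cap J}(z-\lambda)$, and let $r_J$ be the remainder of $s_J$ modulo $q_J$. Then

$$Q=P\prod_{J\in\mathcal J}(1-r_J/s_J)$$

is a nonzero polynomial with the required degree and zeros.

Put $v=2k_J/M$, so that $J\subset B(u_J,v/2)$. For $t=|z-u_J|\ge2v$, the residue theorem gives

$$r_J(z)=\frac{q_J(z)}{2\pi i}\oint_{|\zeta-u_J|=v}\frac{s_J(\zeta)\,d\zeta}{q_J(\zeta)(z-\zeta)}.$$

Consequently,

$$\Big|\frac{r_J(z)}{s_J(z)}\Big|\le\Big(\frac{5t/4}{v/2}\Big)^{k_J}\Big(\frac{3v/2}{3t/4}\Big)^{3k_J}=\Big(\frac{80k_J^2}{M^2t^2}\Big)^{k_J}.$$

Under (14) this is at most $80/(Mt)^2$, because $k^24^{1-k}\le1$ for all integers $k\ge1$. The midpoints $u_J$ are at least 1/M apart along $\mathbb T$, and at distance at least $C_0/M$ from z. Summing over dyadic annuli gives $\sum_J|r_J/s_J|\le C/C_0\le1/2$ for a suitable $C_0$. Thus (14) implies $|P|/2\le|Q|\le2|P|$.

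Finally, let $y\in\mathbb T$ maximize |Q|. Apply (11) to Q with center y, radius $t=|y-u_J|+k_J/M$ and $L=e$. This gives $k_J\le9dt$. Hence y satisfies (14), and $\|Q\|\le2|P(y)|\le2\|P\|$. □

The second construction makes a polynomial large near a given point while keeping its distant zeros. Put $C_1=10^5$.

**Lemma 3:** *Let $\deg P\le d$, $\|P\|\le1$, $u\in\mathbb T$ and $1/d\le r\le1$. Suppose $\max_{B(u,r/2)}|P|\ge e^{-dr}$. Then some $P^\sharp$ of degree at most Cd vanishes at all zeros of P outside $B(u,r)$ and satisfies*

$$\|P^\sharp\|\le e^{dr/80},\qquad|P^\sharp(z)|\ge e^{-Cd|z-u|}\ \text{ on }B(u,r/C_1).$$

*Proof:* Let $g=P\prod_i2r/(z-z_i)$, where the product runs over the zeros of P in $B(u,r)$. Then $|g|\ge|P|$ on that disc, and $|g|\le|P|$ for $|z-u|\ge3r$. By the maximum principle, $|g|\le e^{3dr}$ on $B(u,3r)\cup\mathbb T$.

The function $U=3dr-\ln|g|$ is nonnegative and harmonic in $B(u,r)$. It is at most $4dr$ at some point of $B(u,r/2)$. Harnack's inequality gives $U(u)\le12dr$, and also $|U(z)-U(u)|\le48d|z-u|$ on $B(u,r/2)$. In particular, $|g/g(u)|\le e^{12dr}$ on $\mathbb T$.

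Take $P^\sharp=g\kappa_b^p/g(u)$, with $b=\lceil24000/r\rceil$ and $p=\lceil12dr\rceil$. Its degree is at most Cd. At points of $\mathbb T$ with $|z-u|\le r/4000$, we have $|P^\sharp|\le e^{48dr/4000}\le e^{dr/80}$. At the other points of $\mathbb T$, we have $|\kappa_b|\le1/3$ and so $|P^\sharp|\le1$. The lower bound follows from (10) and the estimate on U. □

The third construction removes a small number of remaining points.

**Lemma 4:** *For any m points of $\Lambda\setminus I$, some P of degree at most M vanishes at these points and satisfies $\|P\|\le1$ and $|P|\ge e^{-8(m+k)}$ on D.*

*Proof:* Put $t_0=2(m+k)/M$. For each of the m points λ, set $t_\lambda=\max(t_0,|\lambda-u|)$ and $b_\lambda=\lceil1/(8t_\lambda)\rceil$. Let

$$P(z)=\prod_\lambda\frac{1-(z/\lambda)^{b_\lambda}}2.$$

Its degree is at most $m+M/16\le M$.

For $z\in D$, either $b_\lambda=1$ or $b_\lambda|z-\lambda|\le1/2$. In both cases the factor has modulus at least $b_\lambda|z-\lambda|/4\ge|z-\lambda|/(32t_\lambda)$. In particular, P has no zero in D.

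Fix $z\in\partial D$ and order the m points by distance from z. A factor with $t_\lambda>t_0$ has modulus at least 1/64. Using (13) for the others, the j-th factor always has modulus at least $j/(512(m+k))$. Hence

$$|P(z)|\ge512^{-m}\,m!\,(m+k)^{-m}\ge e^{-8(m+k)}.$$

The minimum modulus principle extends this to D. □

### D. Isolating one cluster

Let I be exposed. Let $I^*$ be either I or another cluster with k points; the second option is needed only for real signals. Let $F\ne0$ have degree below n, satisfy $\|F\|\le1$, and vanish on $\Omega\setminus(I\cup I^*)$. Put

$$f=\max_D|F|,\qquad h=\max(0,-\ln f).$$

The next lemma shows that isolating I can be expensive only when F is even smaller there.

**Lemma 5:** *Some Q of degree at most CM vanishes on $\Lambda\setminus I$ and satisfies $|Q|\ge1$ on D and $\|Q\|\le C^ke^{h/2}$.*

*Proof:* If $h\ge64n$, apply Lemma 4 to all of $\Lambda\setminus I$ and rescale. The cost is $e^{8|\Lambda|}\le e^{h/2}$.

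Otherwise put $r=(C_1k+h/1000)/M$. Then $r\le1$ for large A, and $D\subset B(u,r/C_1)$. For $t\ge r$, inequality (11) with $L=A$ bounds the number of zeros of F in $B(u,t)$ by

$$\frac{h+3Mt}{\ln A}\le\frac{1003\,Mt}{\ln A}.\tag{15}$$

Call a cluster *ordinary* if it is not crowded and differs from I and $I^*$. An ordinary cluster J contains at least $k_J/3$ zeros of F. Put $t_J=|u_J-u|$. Since $u\notin J$, we have $J\subset B(u,3t_J)$. For large A, (15) therefore gives

$$\frac{k_J}M\le\frac{10^4\max(t_J,r)}{\ln A}\le\frac{\max(t_J,r)}{2C_0}.\tag{16}$$

Let $\mathcal J$ consist of the ordinary clusters with $t_J\ge r$. By (16), every point of D satisfies (14), and the other ordinary clusters lie in $B(u,2r)$.

Apply Lemma 2 to $F^9$ and divide by 2. The result $Q_1$ vanishes on $\Lambda\cap J$ for $J\in\mathcal J$, has $\|Q_1\|\le1$, and has $\max_D|Q_1|\ge e^{-9h}/4$.

Now take $d=10^4M$, so that $dr=10^4C_1k+10h$. Lemma 3 applies to both $Q_1$ and $P_X$. The product $Q_2=Q_1^\sharp P_X^\sharp$ has degree at most CM, and

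$$\|Q_2\|\le C^ke^{h/4},\qquad|Q_2|\ge C^{-k}\ \text{ on }D.$$

It vanishes at every point of Λ outside $B(u,2r)\cup I^*$.

By (13), the number of points of $\Lambda\setminus I$ that remain is at most $24Mr+k\le Ck+0.024h$. Multiply $Q_2$ by the polynomial of Lemma 4 for these points, and rescale so that the modulus is at least 1 on D. The resulting norm is at most $C^ke^{h/4+0.192h}\le C^ke^{h/2}$. □

Write $\delta_I(F)=\sum_{\lambda\in\Lambda\cap I}d_\lambda F(\lambda)$.

**Lemma 6:** *If F also has j zeros in I, then $|\delta_I(F)|\le C^kA^{-j/2}A'\,\|\delta\|_*$.*

*Proof:* Let Q be as in Lemma 5. Let $\kappa=\kappa_b$ with $b=\lfloor M/(4k)\rfloor\ge M/(8k)$. By (10), the function $g=F/(Q\kappa^{k+1})$ is analytic on D, with $|g|\le e^{k+1}f$ there.

Let V be the polynomial of degree below k that interpolates g on $\Lambda\cap I$. By Cauchy's formula on $\partial D$ and (13), a divided difference of g on m of these nodes has modulus at most $\ell(8M)^m\max_D|g|/m!$. Put $v=M|z-u|/k$. Each node λ satisfies $|z-\lambda|\le(k/M)(1+v)$, so Newton's interpolation formula gives

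$$|V(z)|\le e^{8k}(1+v)^{k-1}\max_D|g|.$$

The polynomial $P=Q\kappa^{k+1}V$ has degree at most $CM<N$. It equals F on $\Lambda\cap I$ and vanishes on the rest of Λ, so $\delta(P)=\delta_I(F)$. On $\mathbb T$ we have $|\kappa|\le17/(1+v)$. Hence $|P|\le C^kfe^{h/2}(1+v)^{-2}$, and

$$\|P\|_1\le C^kfe^{h/2}/M.$$

Finally, (11) with $L=A$ gives $f\le e^{3k}A^{-j}$. Thus $fe^{h/2}=\max(f,\sqrt f)\le e^{3k}A^{-j/2}$. Now apply (9). □

### E. Proof of Theorem 1

If $K>n$, then $\rho_n=0$, so assume $K\le n$. By continuity in the parameters of ν, assume that Ω and Ω′ are disjoint. We will choose $A'=A'(\varepsilon)$ first and then $A=A(\varepsilon)$. We set $R(\varepsilon)=AA'$ and $M=N/A'$.

By Lemma 1, choose an exposed deficient cluster I, and put $j=\#(\Omega\cap I)-1$. Choose a set $S_I\subset I$ of j points that contains $\Omega'\cap I$. The set $S=(\Omega\setminus I)\cup S_I$ has K−1 points.

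The distance in $\mathbb C^n$ from μ to the span of the sinusoids in S equals $|\mu(F_0)|$, for some polynomial $F_0$ of degree below n that vanishes on S and has a unit coefficient vector. Put $F=F_0/\sqrt n$. Then $\|F\|\le1$ and

$$\rho_n(\mu)\le|\mu(F)|=|\delta_I(F)|.\tag{17}$$

*Case j = 0.* Here $\Lambda\cap I$ is a single point $\lambda=e^{i\omega}\in\Omega$. Take Q from Lemma 5 and put $G=Q/Q(\lambda)$. It has degree $d\le CN/A'$ and norm at most $Ce^{h/2}$. With $b=\lfloor\varepsilon N\rfloor$ and kernels centered at λ, the taper gives the polynomial

$$W(z)=\sum_tw_t(z/\lambda)^t=(z/\lambda)^b\kappa_b(z)\kappa_{N-3b+1}(z),$$

of degree $N-1-b$. For large A′ we have $b\ge\varepsilon N/2$ and $d\le b$, so $\deg GW<N$. Moreover,

$$d_\lambda=\delta(GW)=\hat\delta_w(\omega)+\delta\big((G-1)W\big).$$

On $\mathbb T$, Bernstein's inequality gives

$$|G-1|\le2\|G\|\min(1,d|z-\lambda|)\le2\|G\|\sqrt{d|z-\lambda|},$$

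and (10) gives $|W|\le\min(1,4/(b|z-\lambda|)^2)$. Integrating,

$$N\|(G-1)W\|_1\le Ce^{h/2}Nd^{1/2}b^{-3/2}\le Ce^{h/2}(A'\varepsilon^3)^{-1/2}\le\varepsilon e^{h/2}$$

once $A'\ge C\varepsilon^{-5}$. Also $|F(\lambda)|\le\min(1,f)=e^{-h}$. By (9) and (17),

$$\rho_n\le|d_\lambda F(\lambda)|\le|\hat\delta_w(\omega)|+\varepsilon\|\delta\|_*.$$

*Case j ≥ 1.* Since I is deficient, $k\le2j+1\le3j$. Lemma 6 and (17) give

$$\rho_n\le(C^3/\sqrt A)^jA'\|\delta\|_*\le\varepsilon\|\delta\|_*$$

for large A.

This proves the first inequality in (5). The second follows from (4). □

### F. Proof of the Proposition

Again assume $K\le n$ and $\rho_n>0$. By continuity, assume that all frequencies of μ and ν are distinct and lie in $(0,\pi)$. Each real sinusoid contributes a conjugate pair of points, so $|\Lambda|\le4n$ and the clusters are symmetric under conjugation. Let I be exposed and deficient, and put $a=\#(\Omega\cap I)$. The cluster $\bar I$ is exposed as well, through the polynomial $\overline{P_X(\bar z)}$.

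If $I\ne\bar I$, choose $S_I\subset I$ with $j=a-1$ points containing $\Omega'\cap I$. If $I=\bar I$, both counts in I are even, and we choose a symmetric set $S_I\subset I$ of $j=a-2$ non-real points containing $\Omega'\cap I$. In either case $k\le2j+2$, and

$$S=\big(\Omega\setminus(I\cup\bar I)\big)\cup S_I\cup\overline{S_I}$$

consists of K−1 conjugate pairs.

The projection of μ onto the corresponding span is real. The duality argument for (17) therefore gives $\rho_n\le|\delta_I(F)|+|\delta_{\bar I}(F)|$ for some F of degree below n that vanishes on S and has $\|F\|\le1$. Apply Lemma 6 to each of the two clusters, with the other as $I^*$. This yields

$$\rho_n\le2C^{2j+2}A^{-j/2}A'\|\delta\|_*.$$

Taking A and A′ to be large absolute constants completes the proof. □
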